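# Perfect Age-Dependent Privacy Without Noise, Under a Hard Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-dependent differential privacy (DP) allows a platform to protect the present state of a time-varying database by publishing old data. A fixed delay makes the privacy risk small, but in general never zero. We show that a delay chosen from the data removes the risk altogether. For every finite ergodic Markov source, a platform can publish true, timestamped samples forever, so that the age of information never exceeds a fixed deadline and the published history is exactly independent of the current state. We determine the smallest deadline up to a universal constant factor: it is the fixed delay needed for Rényi DP of order two. For reversible users, we also determine the optimal peak age at every risk level $\epsilon\le 1$. With $I$ users, it stops growing once $\epsilon$ falls below $1/I$. The optimal average age follows the total variation mixing time instead, and one perfectly private policy attains both optimal orders. As a by-product, the uniform mixing time of a reversible chain equals, up to constants, the least time by which its copies can be coupled to meet with probability one.

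## I. Introduction

### A. Background

Many real-time systems publish records that must be correct. A vehicle log, a meter reading used for billing, and a disclosure of stock holdings lose much of their purpose if noise is added. Such systems commonly protect their users by publishing late.

Zhang, Wei, Berry, and Huang [1] formalized this protection as *age-dependent DP*, which limits what the published history reveals about the current database. They showed that *aging* works even without noise: for reversible Markov users, the risk of any output decays geometrically with the age of its input [1, Theorem 2]. Their aging policies are fixed in advance, so reaching risk $\epsilon$ generally takes a delay that grows like $\ln(1/\epsilon)$.

However, the platform has seen the recent trajectory when it publishes, and it could use that trajectory to decide which sample to disclose. It is not clear that this helps. The timestamp is public, so the choice becomes a new source of leakage. Moreover, a user who has not moved recently has only one value to disclose, namely the current one. This leads to our first question.

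**Question 1.** *Can true, timestamped updates with bounded age of information reveal nothing about the present?*

We show that they can. The tradeoff in [1] is stated in terms of the peak age, so we next ask for its optimal value.

**Question 2.** *What is the smallest peak age of a noise-free policy with risk $\epsilon$, and which property of the source determines it?*

### B. Contributions

- *Perfect privacy from aging alone.* If a fixed delay $L$ gives risk at most $\ln 2$ for a user, then choosing between the two ages $L$ and $2L$ gives risk zero (Theorem 1). The rule can be repeated forever with no accumulation of risk.
- *Optimal peak age.* For every finite ergodic chain, reversible or not, the optimal peak age under perfect privacy is within universal constant factors of a $\chi^2$ mixing time (Theorem 3). The converse covers all noise-free policies.
- *Tradeoffs.* For independent reversible users with different chains, we find the optimal peak age up to universal constants for all $\epsilon\in[0,1]$ (Theorem 4). We also give a perfectly private policy that is order-optimal in both peak and average age (Theorem 5).
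- *A coupling characterization.* The same arguments characterize the uniform mixing time of reversible chains through couplings that meet by a deterministic time (Corollary 1).

Section II discusses earlier work, and Section III sets up the model. Section IV treats one update, and Section V treats an infinite stream. Section VI gives examples, and Section VII concludes.

## II. Related Work

### A. Age of Information and Privacy

Yates *et al.* [2] survey the age of information (AoI). Age-dependent DP [1] is a distribution-aware notion in the spirit of Pufferfish privacy [3], and Luo *et al.* [4] developed a variant for correlated sequences. Arafa and Banawan [5] used waiting times to balance freshness against leakage. Sathyavageesran *et al.* [6] studied the information leaked by the timing of updates. *These studies trade age against leakage. They do not select a sample by the values along the trajectory in order to cancel the leakage.*

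### B. Perfect Privacy by Redaction

Rassouli and Gündüz [7] studied outputs that are independent of a secret, and Ye, Cho, and El Rouayheb [8] achieved such independence by erasures. The closest work is by Ye, Liu, Parag, and El Rouayheb [9]. They protect a designated entry of a Markov sequence by redaction, measure utility by the number of released entries, and connect the problem to strong stationary times [10]. The idea that a data-dependent window can give perfect privacy is therefore known. *Our secret moves with time, and our age must obey a deterministic bound. As Section III-B shows, neither stopping times nor policies that release everything outside a window can meet such a bound, except for chains that mix exactly in finite time.*

### C. Couplings and Mixing Times

Häggström [11] observed that two copies of a chain can meet surely although their laws stay apart. Hirscher and Martinsson [12] bounded the remaining total variation distance by a martingale argument, and they described optimal meeting probabilities by max-flow min-cut duality. We use both ideas. Related selection problems for independent samples arise in speculative sampling [13]. Hermon and Peres [14] characterized the $L^2$ mixing time of reversible chains through hitting times. *To our knowledge, the least time of a sure meeting has not been identified with a mixing time before.*

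## III. Model and Preliminary

### A. Model

*Users:* There are $I$ users, whose data are independent stationary Markov chains. Each chain is irreducible and aperiodic, on a finite set with at least two states. The database $X_t\in\mathcal X$, $t\ge0$, collects their states. It has transition matrix $P$, stationary law $\pi$, and reversed matrix $\hat P(y,x)=\pi(x)P(x,y)/\pi(y)$.

For a current time $t$, we write $Z_b=X_{t-b}$ and let $\Pr_y$ denote conditioning on $X_t=y$. Under $\Pr_y$, the *backward path* $Z_0,Z_1,\dots$ is a $\hat P$-chain started at $y$.

*Noise-Free Policies:* At each time $t$, the platform publishes a possibly empty set of *updates* $(s,X_s)$ with $s\le t$. Its choice may depend on $X_0,\dots,X_t$ and on private randomness. The history $H_t$ lists all updates published up to time $t$, with their publication times. As in [1], the platform and the adversary know $P$.

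*Privacy:* A policy is *$\epsilon$-private* if

$$\Pr[H_t=h\mid X_t=y]\le e^{\epsilon}\Pr[H_t=h\mid X_t=y'] \tag{1}$$

for all $t$, all $h$, and all $y,y'$ that differ in one user. This is the multi-query definition of [1], with the timing counted as part of the output. The policy is *perfectly private* if $\epsilon=0$, that is, if $H_t$ is independent of $X_t$ for every $t$.

*Freshness:* Let $\mathrm{AoI}(t)$ be $t$ minus the largest timestamp in $H_t$, or $t+1$ if $H_t$ is empty. Over all $\epsilon$-private noise-free policies, we define two optimal values:

- $\mathsf{Peak}(\epsilon)$ is the least $a$ for which some policy has $\mathrm{AoI}(t)\le a$ almost surely for all $t$.
- $\mathsf{Avg}(\epsilon)$ is the infimum of $\limsup_{T}\frac1T\sum_{t<T}\mathbb E[\mathrm{AoI}(t)]$.

### B. Fixed Delays

Let $d$ denote total variation distance. For a stochastic matrix $Q$, define

$$\Delta(Q)=\max_{y,y'}d\big(Q(y,\cdot),Q(y',\cdot)\big),\qquad \chi(Q)=\max_{y,y'}\sum_x\frac{Q(y,x)^2}{Q(y',x)}-1,\qquad r(Q)=\max_{y,y',x}\ln\frac{Q(y,x)}{Q(y',x)}.$$

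Terms of the form $0/0$ are omitted, and $\chi$ and $r$ may be infinite. We write $\Delta(a)$, $\chi(a)$, and $r(a)$ when $Q=\hat P^a$. We write $r_i(a)$ for the chain of user $i$ alone, so that $r(a)=\sum_i r_i(a)$. Table I lists the corresponding time scales.

**Table I: Key Parameters**

| Symbol | Least delay $a$ such that | Guarantee of this delay for a single user |
|---|---|---|
| $T_1$ | $\Delta(a)\le 1/2$ | Total variation at most $1/2$ |
| $T_2$ | $\chi(a)\le 1$ | $(2,\ln2)$-Rényi DP [15] |
| $T_\infty$ | $r(a)\le\ln 2$ | $\ln 2$-DP |

Since $4\Delta^2\le\chi\le e^r-1$, we have $1\le T_1\le T_2\le T_\infty<\infty$. Up to universal constants, $T_\infty$ is the usual uniform mixing time. We need two standard facts, proved in Appendix A.

**Lemma 1.**

*(a) For stochastic matrices $Q'$ and $Q$, we have $\Delta(Q'Q)\le\Delta(Q')\Delta(Q)$. If $\chi(Q)<\infty$, then also $\chi(Q'Q)\le\Delta(Q')\chi(Q)$.*

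*(b) If $P$ is reversible and $\chi(a)<1$, then $r(2a)\le\ln\frac{1+\chi(a)}{1-\chi(a)}$. Consequently, $T_\infty\le 6T_2$ for reversible $P$.*

Publishing every sample after a fixed delay $a$ has risk exactly $\max_i r_i(a)$. The delay needed for risk $\epsilon$ is thus

$$D(\epsilon)=\min\{a:\max_i r_i(a)\le\epsilon\}.$$

We have $D(0)=\infty$ unless some power of $P$ has identical rows.

Two natural refinements cannot improve on this benchmark under a deadline $a$. A policy that releases everything outside a window of length at most $a$ always releases $X_{t-a}$. A policy whose age $A\le a$ is a randomized stopping time of the backward path satisfies

$$\hat P^a(y,\cdot)=\mathbb E_y\big[\hat P^{a-A}(Z_A,\cdot)\big],$$

so the adversary can simulate the fixed-delay output from the update. The second case includes all ages chosen independently of the data.

### C. A Motivating Example

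Consider the example of [1, Section III-C], in which a person switches between towns $0$ and $1$ with probability $0.1$ each day. A location that is seven days old predicts the current one with probability $(1+0.8^7)/2\approx60\%$.

Let $w\in\{0,1\}^7$ record the recent moves, $w_b=Z_b\oplus Z_{b-1}$. This pattern is independent of $X_t$, and its most likely value has probability $0.9^7<1/2$. Divide a circle of length one into half-open arcs, one for each pattern, with lengths equal to the probabilities. The platform proceeds as follows.

1. Draw $U$ uniformly from the arc of the true pattern $w$.
2. Let $w'$ be the pattern at the opposite point $U+1/2$. No arc is longer than $1/2$, so $w'\ne w$.
3. Let $A$ be the first index at which $w$ and $w'$ differ, and publish $(t-A,X_{t-A})$.

The published town is $X_t\oplus w_1\oplus\dots\oplus w_A$. The point $U$ is uniform on the circle and independent of $X_t$. Rotating it by $1/2$ exchanges $w$ and $w'$, which preserves $A$ and flips $w_1\oplus\dots\oplus w_A$. Hence $A$ is independent of $X_t$, and the published town is a fair bit given both. The update is true, is at most a week old, and is independent of the current location.

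Six days would not suffice. The person stays put for six days with probability $0.9^6>1/2$, and any true update then names the current town. An update independent of $X_t$ names it with probability exactly $1/2$.

## IV. Noise-Free Aging: The Single-Query Case

The example relies on the symmetry of the two towns. This section constructs a rule for every chain and proves a matching converse.

### A. Definitions

**Definition 1 (Update with Window $a$).** An *update with window $a$* is a pair $(A,Z_A)$, where $A\in\{0,\dots,a\}$ is any random variable defined jointly with the backward path. We denote its law under $\Pr_y$ by $\mu_y$. It is *perfectly private* if $\mu_y$ does not depend on $y$.

In our constructions, $A$ is computed from $Z_0,\dots,Z_a$ and fresh randomness. The converse does not assume this.

### B. Properties

**Theorem 1 (Achievability).**

*(a) If $r(L)\le\ln K$ for an integer $K\ge1$, there is a perfectly private update whose age is uniform on $\{L,2L,\dots,KL\}$.*

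*(b) If $\chi(L)\le1$, there is a perfectly private update whose age is uniform on $\{2L,4L,\dots,32L\}$.*

Part (a) with $K=2$ shows that one bit of freedom in the timestamp can cancel a risk of $\ln2$. Part (b) needs only a second moment of the likelihood ratio. The next theorem shows that such a moment bound is necessary.

**Theorem 2 (Converse).** *Suppose that for every $y,y'\in\mathcal X$ there are updates with window $a$, under $\Pr_y$ and $\Pr_{y'}$ respectively, whose laws satisfy $\mu_y\le e\cdot\mu_{y'}$. Then*

$$\chi\big((j+2)a\big)\le 6e\Big(1-\frac1{2e}\Big)^{j},\qquad j=0,1,2,\dots \tag{2}$$

*In particular, $T_2\le16a$. If $P$ is reversible, then $r(46a)\le1/2$.*

The two theorems have a purely probabilistic consequence. Let $M_{\rm pair}$ be the least $a$ such that $\hat P$-chains from any two states can be coupled to meet by time $a$ with probability one. Let $M_{\rm all}$ be the least $a$ such that chains from all states can be coupled to occupy one common state at one common time in $\{0,\dots,a\}$, with probability one. The couplings need not be Markovian, and the copies may separate after meeting.

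**Corollary 1 (Sure Meeting).** *For every finite ergodic chain,*

$$T_2/16\le M_{\rm pair}\le M_{\rm all}\le32\,T_2 .$$

*If the chain is reversible, then $T_\infty/46\le M_{\rm pair}\le M_{\rm all}\le2\,T_\infty$.*

*Proof.* For the upper bounds, draw one pair from the common law in Theorem 1. Then draw the path from each $y$ conditionally on selecting that pair. For the lower bounds, take $A$ to be the first meeting time. This gives $\mu_y=\mu_{y'}$, and Theorem 2 applies. ∎

### C. Proof of Theorem 1

We first reduce the construction to an inequality for one transition.

**Lemma 2 (Selection).** *Let $Q$ be a stochastic matrix, $\nu$ a distribution, and $K\ge1$ an integer such that*

$$Q(z,C)\le\nu(C)^{1/K}\qquad\text{for all }z\in\mathcal X,\ C\subseteq\mathcal X. \tag{3}$$

*Let $V_0=y,V_1,\dots,V_K$ be a $Q$-chain. There is a randomized choice of $J\in\{1,\dots,K\}$, given this path, such that $\Pr[J=j,\,V_J=x]=\nu(x)/K$ for all $j$ and $x$.*

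*Proof.* Form a bipartite graph. On one side are the paths, weighted by their probabilities. On the other side are the pairs $(j,x)$, with weights $\nu(x)/K$. Join each path to the $K$ pairs that it visits.

Take any family $\mathcal F$ of paths, and let $C_j$ be the set of states that its members visit at step $j$. The Markov property, (3), and the AM–GM inequality give

$$\Pr[\mathcal F]\le\prod_{j=1}^K\nu(C_j)^{1/K}\le\frac1K\sum_{j=1}^K\nu(C_j).$$

The right side is the weight of the neighborhood of $\mathcal F$. This is the condition of the weighted Hall theorem (equivalently, of max-flow min-cut). Hence some probability distribution on the edges has the two given weightings as its marginals. Choose $(J,V_J)$ from this distribution conditionally on the path. ∎

For part (a), take $Q=\hat P^L$, $m(x)=\min_zQ(z,x)$, and $\nu=m/m(\mathcal X)$. Then $m\le Q(z,\cdot)\le Km$ for all $z$. Writing $c=\nu(C)$, we get

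$$Q(z,C)\le\frac{Km(C)}{Km(C)+m(\mathcal X\setminus C)}=\frac{Kc}{1+(K-1)c}\le c^{1/K}.$$

The last step is AM–GM for one copy of $1$ and $K-1$ copies of $c$. Lemma 2 with $V_j=Z_{jL}$ proves (a).

In part (b), the rows need not be within a bounded factor of each other. The next lemma shows that their pointwise minimum is still large enough.

**Lemma 3.** *If $\chi(L)\le1$ and $m(x)=\min_y\hat P^{2L}(y,x)$, then $\sum_x\pi(x)^2/m(x)\le4$.*

*Proof.* Let $R=\hat P^L$. Since $\pi$ is a mixture of the rows of $R$, convexity gives, for every $y$,

$$\sum_z\frac{\pi(z)^2}{R(y,z)}\le2,\qquad\sum_z\frac{R(y,z)^2}{\pi(z)}\le2. \tag{4}$$

Fix $x$ and put $g(z)=R(z,x)/\pi(x)$, so that $\mathbb E_\pi g=1$. Hölder's inequality gives $1\le(\mathbb E_\pi\sqrt g)^2\,\mathbb E_\pi g^2$. By Cauchy–Schwarz and (4), every $y$ satisfies

$$(\mathbb E_\pi\sqrt g)^2\le\Big(\sum_z\frac{\pi(z)^2}{R(y,z)}\Big)\Big(\sum_zR(y,z)g(z)\Big)\le\frac{2\hat P^{2L}(y,x)}{\pi(x)}.$$

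Minimizing over $y$ yields $\pi(x)/m(x)\le2\,\mathbb E_\pi g^2$. Therefore

$$\sum_x\frac{\pi(x)^2}{m(x)}\le2\sum_z\pi(z)\sum_x\frac{R(z,x)^2}{\pi(x)}\le4.\qquad∎$$

Now take $Q=\hat P^{2L}$, $\nu=m/m(\mathcal X)$, and $c=\nu(C)$. Lemma 3 and Cauchy–Schwarz give $\pi(C)^2\le4m(C)\le4c$, and in particular $m(\mathcal X)\ge1/4$. The second inequality in (4) gives $R(y,C)\le\sqrt{2\pi(C)}$. Each row of $Q$ is a mixture of rows of $R$ and dominates $m$. Hence

$$Q(z,C)\le\min\Big\{2c^{1/4},\ \frac{3+c}{4}\Big\}.$$

For $c\le c_0=2^{-16/3}$, the first term is at most $c^{1/16}$. On $[c_0,1]$, the function $c^{1/16}-(3+c)/4$ is concave. It vanishes at $1$, and it is positive at $c_0$ because $2^{-1/3}>0.79$ and $(3+c_0)/4<0.76$. Thus (3) holds with $K=16$, and Lemma 2 with $V_j=Z_{2jL}$ proves (b). ∎

### D. Proof of Theorem 2

The age $A$ need not be a stopping time, so the Markov property cannot be applied at $A$. We use only the fact that the update lies on the path. For $f:\mathcal X\to[0,\infty)$ and $\theta>0$, define

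$$C(f,\theta)=\{(b,x):0\le b\le a,\ \hat P^{a-b}f(x)\ge\theta\}.$$

The following lemma adapts the martingale argument of [12]. Inequality (7) is a restatement of [12, Proposition 4.2].

**Lemma 4.** *Updates with window $a$ satisfy*

$$\mu_y\big(C(f,\theta)\big)\le\hat P^af(y)/\theta, \tag{5}$$

$$\hat P^af(y)\le\theta+\|f\|_\infty\,\mu_y\big(C(f,\theta)\big), \tag{6}$$

$$\sum_{b,x}\min\{\mu_y(b,x),\mu_{y'}(b,x)\}\le2-2\,d\big(\hat P^a(y,\cdot),\hat P^a(y',\cdot)\big). \tag{7}$$

*Inequalities (5) and (7) remain valid if the update exists only on an event, so that the laws have mass less than one.*

*Proof.* The process $N_b=\hat P^{a-b}f(Z_b)$ is a martingale with values in $[0,\|f\|_\infty]$. If the update lies in $C(f,\theta)$, then $\max_bN_b\ge\theta$. Doob's maximal inequality gives (5).

Stop $N$ when it first falls below $\theta$, or at time $a$ if it never does. Optional stopping gives

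$$N_0\le\theta+\|f\|_\infty\Pr\nolimits_y[N_b\ge\theta\text{ for all }b].$$

On the last event, the whole path lies in $C(f,\theta)$, and so does the update. This proves (6).

For (7), choose $F\subseteq\mathcal X$ to maximize $\hat P^a(y,F)-\hat P^a(y',F)$. Every pair $(b,x)$ belongs to $C(1_F,\frac12)$ or to $C(1_{F^c},\frac12)$. Apply (5) to $\mu_{y'}$ on the first set and to $\mu_y$ on the second. The left side of (7) is then at most $2\hat P^a(y',F)+2\hat P^a(y,F^c)$, which is the right side. ∎

Assume the hypothesis of Theorem 2. The left side of (7) is at least $1/e$, so

$$\Delta(a)\le1-\frac1{2e}. \tag{8}$$

If $\hat P^af(y)>0$, apply (6) at $y$ and (5) at $y'$ with $\theta=\hat P^af(y)/2$. With $\kappa=4e$, we obtain the Harnack-type inequality

$$\big(\hat P^af(y)\big)^2\le\kappa\,\|f\|_\infty\,\hat P^af(y')\qquad\text{for all }f\ge0\text{ and all }y,y'. \tag{9}$$

Fix $F\subseteq\mathcal X$, and let $u_j$ and $\ell_j$ be the maximum and minimum of $\hat P^{ja}1_F$. Taking $f=1_F$ in (9) gives $u_1^2\le\kappa\ell_1\le\kappa\ell_2$. Taking $f=\hat P^a1_F$ gives $u_2^2\le\kappa u_1\ell_2$. Together, these imply $u_2^4\le\kappa^3\ell_2^3$.

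Let $\alpha$ and $\beta$ be two rows of $\hat P^{2a}$. For $s>0$, apply the last bound to $F_s=\{x:\alpha(x)>s\beta(x)\}$. We get

$$\alpha(F_s)^4\le\kappa^3\beta(F_s)^3\le(\kappa/s)^3\alpha(F_s)^3,$$

so $\alpha(F_s)\le(\kappa/s)^3$. It follows that

$$\sum_x\frac{\alpha(x)^2}{\beta(x)}=\int_0^\infty\alpha(F_s)\,ds\le\kappa+\int_\kappa^\infty(\kappa/s)^3\,ds=6e .$$

Thus $\chi(2a)\le6e$, and (2) follows from (8) and Lemma 1(a).

The right side of (2) is below $1$ for $j=14$, which gives $T_2\le16a$. It is below $0.23$ for $j=21$. In the reversible case, Lemma 1(b) then gives $r(46a)\le\ln(1.23/0.77)<1/2$. ∎

### E. Summary

One true update can be made independent of the present within a window of order $T_2$, and no window of smaller order suffices. A feed must keep this independence as its history grows, which we address next.

## V. Noise-Free Aging: Sequential Composition

### A. Composition and the Optimal Peak Age

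Two outputs that are each independent of a secret may reveal it jointly. The Markov property excludes this when the outputs use consecutive windows.

**Lemma 5 (Composition).** *Let $X$ be a Markov chain, not necessarily time-homogeneous, and let $t_0<t_1<\cdots$. Suppose that $O_n$ is computed from $X_{t_{n-1}},\dots,X_{t_n}$ and fresh randomness, and is independent of $X_{t_n}$. Then $(O_1,\dots,O_n)$ is independent of $(X_t)_{t\ge t_n}$.*

*Proof.* We use induction on $n$. By the inductive hypothesis, $(O_1,\dots,O_{n-1})$ is independent of the pair $(O_n,X_{t_n})$. The two members of this pair are independent, so $(O_1,\dots,O_n)$ is independent of $X_{t_n}$. By the Markov property, it is also conditionally independent of the future given $X_{t_n}$. ∎

**Theorem 3 (Optimal Peak Age).** *For every source and every $0\le\epsilon\le1/I$,*

$$T_2/16\le\mathsf{Peak}(\epsilon)\le\mathsf{Peak}(0)\le\min\{64\,T_2,\ 4\,T_\infty\}.$$

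*Proof.* Theorem 1 gives perfectly private updates with windows $W=32T_2$ and $W=2T_\infty$. Publish one at each of the times $W,2W,\dots$. The policy is perfectly private by Lemma 5, and its AoI is always below $2W$.

Conversely, take an $\epsilon$-private policy with peak age $a$, and a time $t\ge a$. The freshest update in $H_t$ has window $a$. Any two databases are joined by at most $I$ single-user changes, so (1) gives $\mu_y\le e^{I\epsilon}\mu_{y'}\le e\cdot\mu_{y'}$. Theorem 2 yields $T_2\le16a$. ∎

For one user, perfect privacy therefore costs only a constant factor more peak age than risk $\epsilon=1$. If different users may carry different timestamps, each can run this policy separately, with a deadline that does not depend on $I$.

### B. Tradeoff Between Privacy and Age

In our model, as in [1], all records in an update share one timestamp. A tradeoff then appears for $\epsilon>1/I$. Let $k=\min\{I,\lfloor1/\epsilon\rfloor\}$, with $k=I$ for $\epsilon=0$, and define

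$$L_\epsilon=\min\Big\{a:\ \sum_{i\in G}r_i(a)\le\tfrac12\ \text{ for every set }G\text{ of }k\text{ users}\Big\}.$$

**Theorem 4 (Optimal Tradeoff).** *If every user's chain is reversible, then for all $0\le\epsilon\le1$,*

$$L_\epsilon/46\le\mathsf{Peak}(\epsilon)\le4L_\epsilon .$$

*Proof.* Let $L=L_\epsilon$, and let $G$ contain the $k$ users with the largest $r_i(L)$. Their joint chain has $r(L)\le1/2<\ln2$. Every $2L$ slots, choose an age in $\{L,2L\}$ by applying Theorem 1(a) to this chain alone. Publish the whole database at the chosen timestamp.

By independence across users, $\Pr[H_t=h\mid X_t=y]$ is a product. One factor covers the timestamps and the records of $G$. By Lemma 5, it does not depend on $y$.

There is one further factor for each $i\notin G$. All timestamps are at most $t-L$, so this factor has the form $\sum_z\hat P_i^L(y_i,z)\phi(z)$, where $\hat P_i$ is the user's reversed matrix and $\phi\ge0$. Changing $y_i$ multiplies it by at most $e^{r_i(L)}$. If such a user exists, then $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, so $r_i(L)\le1/(2k)\le\epsilon$. The policy is thus $\epsilon$-private, and its AoI is below $4L$.

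Conversely, take an $\epsilon$-private policy with peak age $a$, a time $t\ge a$, and any set $G$ of $k$ users. Restrict the freshest update to $G$. The result is an update with window $a$ for the joint chain of $G$, which is reversible. Apply (1) up to $k$ times, and average over the current states of the other users, which are independent of those in $G$. The laws of the restricted update given any two states of $G$ are then within a factor $e^{k\epsilon}\le e$. Theorem 2 gives $\sum_{i\in G}r_i(46a)\le1/2$. ∎

For identical users, $L_\epsilon=D(1/(2k))$. Hence the optimal peak age follows the fixed-delay curve, up to constants, while $\epsilon\ge1/I$, and it stays within constant factors of one value for all smaller $\epsilon$. For different users, the policy spends its choice of timestamp on the $k$ most exposed ones.

### C. Average Age

A deadline must accommodate rare trajectories, so the average age can be of smaller order than the peak age.

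**Theorem 5 (Average and Peak Age Together).** *For $0\le\epsilon\le1/I$, we have $\mathsf{Avg}(\epsilon)\ge T_1/16$. Moreover, one perfectly private policy satisfies, for all $t$,*

$$\mathbb E[\mathrm{AoI}(t)]\le20\,T_1\qquad\text{and}\qquad\mathrm{AoI}(t)\le1920\,T_2,$$

*and almost surely publishes every sample $X_s$ eventually.*

The proof is in Appendix B. Its average-age part combines known tools: splitting [16], time reversal as in Fill's algorithm [17], and inequality (7). The additional step is to run Theorem 1 on the residual chain during long waits, which enforces the deadline.

### D. Errors in the Model

Our rules use the exact transition probabilities. If these are slightly wrong, the risk stays small for all time.

**Proposition 1.** *Suppose that the two-age rule of Theorem 1(a) is designed for a matrix $Q_0$ with $r(Q_0)\le\ln2$, while $e^{-\eta}Q_0\le\hat P^L\le e^{\eta}Q_0$ entrywise for some $0\le\eta\le1/50$. Using the rule every $3L$ slots gives an $8\eta$-private policy with peak age at most $5L$.*

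The proof is in Appendix C.

## VI. Examples

### A. Two-State Users

Let $I$ users each switch state with probability $p\le1/4$ per slot. Then $r_i(a)=2\operatorname{artanh}\big((1-2p)^a\big)$. For $\epsilon\le1$, Theorem 4 gives

$$\mathsf{Peak}(\epsilon)=\Theta\Big(\frac{\ln(2\min\{I,1/\epsilon\})}{p}\Big),\qquad\text{whereas}\qquad D(\epsilon)=\Theta\Big(\frac{\ln(2/\epsilon)}{p}\Big).$$

For the person in Section III-C, weekly use of the circle rule is perfectly private forever, with peak age at most 13 days.

### B. A User with Many Locations

In each slot, let one user move with probability $\gamma\le1/2$ to a location drawn uniformly from $N\ge2$ locations. With $\rho=1-\gamma$, we have $\Delta(a)=\rho^a$ and $r(a)=\ln\big(1+N\rho^a/(1-\rho^a)\big)$. The chain is reversible, so for $\epsilon\le1$,

$$\mathsf{Avg}(\epsilon)=\Theta\Big(\frac1\gamma\Big),\qquad\mathsf{Peak}(\epsilon)=\Theta\Big(\frac{\ln N}\gamma\Big),\qquad D(\epsilon)=\Theta\Big(\frac{\ln(N/\epsilon)}\gamma\Big).$$

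The function $\Delta$, which drives the mechanism-dependent guarantees of [1], does not depend on $N$. It therefore cannot determine the optimal peak age.

### C. A Non-Reversible User

Without reversibility, $T_2$ cannot be replaced by $T_\infty$ in the lower bound of Theorem 3. Take states $0,\dots,N$ and $0<\delta\le1/2$. Let $\nu(x)=\delta^{2^x}$ for $x\ge1$, with the remaining mass at $0$. Let $s_y=\frac12\delta^{2^y}$ for $y<N$, and $s_N=0$. From $y$, the reversed chain climbs to $y+1$ with probability $s_y$, and otherwise draws a fresh state from $\nu$.

Every row dominates $\frac34\nu$. Since $s_y^2/\nu(y+1)=1/4$ for $y<N$, every row also satisfies $\sum_x\hat P(y,x)^2/\nu(x)\le5/4$. Hence $\chi(1)\le2/3$, and $\mathsf{Peak}(0)\le64$.

For $1\le a\le N$, climbing from $0$ gives $\hat P^a(0,a)\ge2^{-a}\delta^{2^a-1}$. A path from $N$ begins with a fresh draw. Decomposing at its last fresh draw gives

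$$\hat P^a(N,a)\le\sum_{j=0}^{a-1}\nu(a-j)\prod_{l=a-j}^{a-1}s_l\le2\delta^{2^a}.$$

Thus $r(a)\ge\ln(2^{-a-1}/\delta)$. For any $N$ and any finite $\epsilon$, a small enough $\delta$ gives $D(\epsilon)>N$. Perfect privacy with peak age 64 is nevertheless possible.

## VII. Conclusion

Choosing the age of an update from the data can make a true, timestamped feed independent of the present under a hard deadline. The optimal deadline is of order $T_2$, and the optimal average age is of order $T_1$. For reversible users, we determined the tradeoff between peak age and risk for all $\epsilon\le1$.

The results have limits. The selected updates are true, but they are not a representative sample of the trajectory. Applications that need one should use the complete archive of Theorem 5. The two-age rule requires one flow computation of size polynomial in $|\mathcal X|$, which is exponential in the number of jointly protected users. We have not optimized the constants. The tradeoff for non-reversible users with $\epsilon>1/I$ remains open, as does the non-Markov case.

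## Appendix

### A. Proof of Lemma 1

For (a), couple $V\sim Q'(y,\cdot)$ and $V'\sim Q'(y',\cdot)$ so that $\Pr[V\ne V']\le\Delta(Q')$. Total variation and the $\chi^2$ divergence are jointly convex. The divergence between the two rows of $Q'Q$ is therefore at most the expected divergence between $Q(V,\cdot)$ and $Q(V',\cdot)$. The latter divergence vanishes when $V=V'$, which gives both claims.

For (b), let $q_y=\hat P^a(y,\cdot)/\pi$. Convexity gives $\mathbb E_\pi(q_y-1)^2\le\chi(a)$. By reversibility and Cauchy–Schwarz,

$$\Big|\frac{\hat P^{2a}(y,x)}{\pi(x)}-1\Big|=\big|\mathbb E_\pi[(q_y-1)(q_x-1)]\big|\le\chi(a).$$

This bounds $r(2a)$. Finally, (a) gives $\chi(3T_2)\le1/4$, so $r(6T_2)\le\ln(5/3)$. ∎

### B. Proof of Theorem 5

*Lower bound.* Take an $\epsilon$-private policy with finite average age $\bar A$, and let $a=\lfloor2\bar A\rfloor$. Since $\bar A<(a+1)/2$, some $t\ge a$ has $\mathbb E[\mathrm{AoI}(t)]\le(a+1)/2$. Then $\Pr[\mathrm{AoI}(t)\le a]\ge1/2$.

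Let $\mu$ be the unconditional law of the freshest update, restricted to this event. Since $I\epsilon\le1$, we have $\mu_y\ge\mu/e$ for every $y$. Inequality (7) gives $\Delta(a)\le1-1/(4e)$. Hence $\Delta(8a)\le1/2$, and $T_1\le16\bar A$.

*A common component.* Let $L=2T_1$, so that $\Delta(L)\le1/4$. Using $uv\ge\min\{u,1\}+\min\{v,1\}-1$ for $u,v\ge0$, we get

$$\frac{\hat P^{2L}(y,x)}{\pi(x)}=\sum_z\pi(z)\frac{\hat P^L(y,z)}{\pi(z)}\frac{P^L(x,z)}{\pi(z)}\ge\frac34-d\big(P^L(x,\cdot),\pi\big).$$

Moreover,

$$\sum_x\pi(x)\,d\big(P^L(x,\cdot),\pi\big)=\sum_z\pi(z)\,d\big(\hat P^L(z,\cdot),\pi\big)\le\tfrac14,$$

because both sums equal the distance between the law of $(X_0,X_L)$ and $\pi\otimes\pi$. Set $S=4T_1$ and $Q=\hat P^S$. We have shown that $\sum_x\min_yQ(y,x)\ge1/2$. So there is a distribution $\nu$ with $Q(y,\cdot)\ge\nu/2$ for all $y$.

*The residual chain.* Define the stochastic matrix $\tilde Q(y,\cdot)=\frac43\big(Q(y,\cdot)-\frac14\nu\big)$. Since $\frac23Q\le\tilde Q\le\frac43Q$, it is irreducible and aperiodic. Its rows dominate $\nu/3$, so $\Delta(\tilde Q)\le2/3$.

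Let $j=\lceil T_2/S\rceil$. Then $\chi(Q^j)\le1$, and the entrywise comparison gives $\chi(\tilde Q^j)\le2(8/3)^j$. By Lemma 1(a),

$$\chi(\tilde Q^{6j})\le2(8/3)^j(2/3)^{5j}\le1.$$

Theorem 1(b), with $\tilde Q$ in place of $\hat P$, gives a perfectly private rule for $\tilde Q$-paths with window $W=192j$.

*The policy.* Write $Y_n=X_{nS}$. At each time $nS$ with $n\ge1$, toss a coin whose probability of heads is $\nu(Y_{n-1})/\big(4Q(Y_n,Y_{n-1})\big)$.

- On heads, publish all samples with timestamps at most $(n-1)S$.
- On tails, check whether the length of the current run of tails is a multiple of $W$. If it is, apply the rule for $\tilde Q$ to $Y_n,Y_{n-1},\dots,Y_{n-W}$ and publish the selected sample.

*Privacy.* The joint probability of $Y_0=y_0,\dots,Y_n=y_n$ and a given coin sequence is $\pi(y_n)$ times one factor for each $l\le n$. The factor is $\frac14\nu(y_{l-1})$ for heads and $\frac34\tilde Q(y_l,y_{l-1})$ for tails. Thus the coins are i.i.d. with probability $1/4$ of heads, and they are independent of $Y_n$. Given the coins, $Y$ is a Markov chain whose backward step is a fresh draw from $\nu$ at heads and a $\tilde Q$-step at tails.

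Condition on the coins, and let $l$ be the last head, with $l=0$ if there is none. Everything published up to time $lS$ depends only on $X_0,\dots,X_{(l-1)S}$ and private randomness. Because of the fresh draw, it is independent of $(Y_l,\dots,Y_n)$ and of the later selections. Those selections use consecutive windows of $\tilde Q$-steps, so they are jointly independent of $Y_n$ by Lemma 5.

Hence $H_{nS}$ is independent of $Y_n$ given the coins. Since the coins are independent of $Y_n$, the same holds unconditionally. The Markov property extends this to all $t\in[nS,(n+1)S)$.

*Age.* For such $t$, let $\tau$ be the length of the current run of tails. Then $\mathrm{AoI}(t)\le(\tau+2)S$ and $\mathbb E\tau\le3$, so $\mathbb E[\mathrm{AoI}(t)]\le20T_1$. At least once in every $W$ tosses, the policy publishes a sample of age at most $WS$. Therefore

$$\mathrm{AoI}(t)\le2WS\le384(T_2+4T_1)\le1920\,T_2.$$

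Heads occur infinitely often almost surely, so every sample is eventually published. ∎

### C. Proof of Proposition 1

Fix a sequence of updates $o_1,o_2,\dots$. Let $h_n(y)$ be the probability of the first $n$ of them given $X_{3nL}=y$. We show by induction that $\max h_n\le e^{8\eta}\min h_n$, starting from $h_0=1$.

Since $r(L)\le\ln2+2\eta$, the standard bound $\Delta\le\tanh(r/2)$ gives $\Delta(L)\le1/3+\eta\le0.36$. Put $g=\hat P^Lh_n$. As in [1, Theorem 1], we have $\max g-\min g\le\Delta(L)(\max h_n-\min h_n)$ and $\min g\ge\min h_n$. Hence

$$\max g\le\big(1+0.36(e^{8\eta}-1)\big)\min g\le e^{4\eta}\min g.$$

By the Markov property, $h_{n+1}(y)=\mathbb E_y\big[1\{(A,Z_A)=o_{n+1}\}\,g(Z_{2L})\big]$. The rule uses two transitions. The probability of $o_{n+1}$ is therefore within a factor $e^{2\eta}$ of its value under $Q_0$, which does not depend on $y$. This gives $\max h_{n+1}\le e^{8\eta}\min h_{n+1}$.

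Between updates, the likelihood is averaged by $\hat P$, which cannot increase this ratio. Updates are $3L$ slots apart and have age at most $2L$, so the peak age is at most $5L$. ∎
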